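# Exponential Lower Bounds for the Recursively Smoothed Minimum: Decoupled Systems and Distance Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kunisch and Vásquez-Varas approximate semiconcave functions by combining $n$ smooth functions, one at a time, through a smoothed minimum. We bound $n$ from below for uniform error $\delta$ when these functions have Hessians bounded by $\Lambda\ge1$. Each step may use any convex, nondecreasing, $1$-Lipschitz function in place of the positive part.

If $v_0$ has a nondegenerate junction of $k+1\ge3$ smooth branches, then the sum of $m$ decoupled copies of $v_0$ requires $n\ge (k+1)^{m-1}/m$ whenever $\Lambda\delta\le c(v_0)m^{-9}$. This is sharp up to the factor $(k+1)m$ if $v_0$ is the minimum of these branches everywhere and $\Lambda$ bounds their Hessians. The distance to the boundary of a product of two unit balls of $\mathbb R^\nu$, $\nu\ge2$, requires $n\ge\frac12\big(c/(\nu^5\Lambda\delta)\big)^{(\nu-1)/2}$. For fixed $\nu$ and $\Lambda$ this is the exact order in $\delta$.

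In contrast, one specially designed admissible smoothing approximates $m$ decoupled copies of any Lipschitz semiconcave function of one variable with $O(m^3/\delta)$ functions. It approximates the distance to the boundary of the unit ball of $\mathbb R^d$ with $O(d/\delta^2)$ functions. In both settings the exact minimum can need exponentially many.

## 1 Introduction

This paper studies how many smooth functions are needed to approximate a semiconcave function by a smoothed minimum. On an open, bounded, convex set $\Omega\subset\mathbb R^d$, a function $v$ is called $C$-semiconcave if $v-\frac C2|x|^2$ is concave. Many value functions of optimal control have this property [6], and in that application $d$ is often large. Kunisch and Vásquez-Varas [11] proposed to approximate such functions by the last term of the recursion

$$v_1=\phi_1,\qquad v_i=\phi_i-g_\varepsilon(\phi_i-v_{i-1}),\quad i=2,\dots,n,$$

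where the $\phi_i$ have uniformly bounded Hessians and $g_\varepsilon$ is a convex regularization of the positive part. They prove that this parametrization preserves semiconcavity and is universal [11, Theorem 4.2]. They close by asking under which conditions a parametrization of this kind can mitigate the curse of dimensionality. In their estimates the smoothing enters as an error of size $(n-1)\varepsilon$, which leaves open whether it can be used to reduce $n$.

We show that it can, and that its reach ends at very simple examples. For a suitable $g_\varepsilon$ satisfying the hypotheses of [11], polynomially many functions suffice for sums of decoupled one-dimensional problems and for the distance function of a ball (Theorem 5.2). If the subsystems are planar and have a nondegenerate triple junction, or if the ball is replaced by a product of two balls, then no smoothing helps substantially. At uniform accuracy polynomially small in the dimension, and with polynomially bounded Hessians, exponentially many functions are needed (Theorems 4.1 and 4.2). These lower bounds put no restriction on the values or gradients of the $\phi_i$. They allow a different smoothing at every step, chosen with knowledge of the target. The reason is a rigidity property of the recursion near a singularity (Proposition 3.3).

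The closest earlier lower bounds are of two kinds. The first concerns the exact minimum or maximum. Gaubert, McEneaney and Qu [8] proved the rate $n^{-2/d}$ for quadratics with a common Hessian, and Park and Kim [14] proved the rate $n^{-1/d}$ in $W^{1,p}$ for max-affine functions. Such bounds count the regions on which one function is active. Section 5 shows that this count is not valid once smoothing is allowed.

The second kind concerns input convex neural networks [1]. With affine $\phi_i$ the recursion is such a network of width one, and it includes the architectures of [5] and [9]. Bakaev, Brunck, Hertrich, Reichman and Yehudayoff [3] bound the depth of ReLU networks that represent certain polyhedral functions exactly. They work backwards from the output and use the indecomposability of simplices [15]. Stable forms of indecomposability are proved in [4]. Our backward induction is indebted to these ideas, but it has to handle arbitrary activations, nonlinear $\phi_i$, and errors that do not shrink with $n$. Moreover, our model examples are approximated by small input convex networks. Lower bounds valid for all such networks, such as those from extension complexity [10], therefore cannot detect their difficulty.

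Section 2 defines the class of recursions. Section 3 proves the rigidity property, and Section 4 derives the lower bounds from it. Section 5 contains the examples and constructions, and Section 6 concludes.

We write $|\cdot|$ for the Euclidean norm, the operator norm and the cardinality of a finite set. We write $|\cdot|_p$ for the $p$-norm and $s_+=\max\{s,0\}$. The closed unit ball is $B$. The letter $K$ denotes positive constants that may change from line to line.

## 2 Recursive parametrization

We first enlarge the class of [11], so that the lower bounds cover every choice of regularization.

**Definition 2.1.** A *gate* is a convex, nondecreasing, $1$-Lipschitz function $g:\mathbb R\to\mathbb R$. It is *regular* if $g\in C^1$ and $\inf g'>0$. A *recursion* of length $n$, with *pieces* $\phi_1,\dots,\phi_n\in C^2(\overline\Omega)$ and gates $g_2,\dots,g_n$, is the sequence

$$v_1=\phi_1,\qquad v_i=\phi_i-g_i(\phi_i-v_{i-1}),\quad i=2,\dots,n. \tag{2.1}$$

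We set $y_i=\phi_i-v_i$. We denote by $N(v,\delta,\Lambda)$ the least length of a recursion with $|\nabla^2\phi_i|\le\Lambda$ for all $i$ and $\|v_n-v\|_{C(\overline\Omega)}\le\delta$.

The gate $s_+$ gives the exact minimum. The gate $\varepsilon\log(1+e^{s/\varepsilon})$ gives Log-Sum-Exp at temperature $\varepsilon$. Every $g_\varepsilon$ satisfying [11, (2.12)] is a gate, whatever the size of $\varepsilon$. Some bound on the Hessians is indispensable, since otherwise one piece suffices.

**Lemma 2.2.** The following properties hold.

(a) Adding one function to all pieces adds it to every $v_i$ and leaves every $y_i$ unchanged. Recursions are also preserved by affine substitutions and by multiplication with positive constants, and regular gates remain regular.

(b) If each piece changes by at most $\tau$ at a point, then each $v_i$ changes by at most $\tau$ there.

(c) If $|\nabla^2\phi_i|\le\Lambda$ for all $i$, then $v_i-\frac\Lambda2|x|^2$ is concave and $y_i+\Lambda|x|^2$ is convex.

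(d) If $\|v_n-v\|_{C(\overline\Omega)}\le\delta$ with $\delta>0$, then the gates can be replaced by regular ones so that the error is at most $2\delta$.

*Proof.* The map $(a,b)\mapsto a-g(a-b)$ is concave and nondecreasing in each variable. It increases by $t$ when both variables increase by $t$. Also, $t\,g(\cdot/t)$ is a gate for $t>0$. Induction on $i$ gives (a) and (b), and it gives (c) after $\frac\Lambda2|x|^2$ is subtracted from all pieces. For (d), replace $g(s)$ by $(1-\tau)g^\tau(s)+\tau s$, where $g^\tau$ is a mollification at scale $\tau$, and take $\tau$ small. ∎

**Remark 2.3.** We have $y_i=g_i(y_{i-1}+\phi_i-\phi_{i-1})$. For affine pieces, $-v_n$ is therefore an input convex network with one unit per layer and skip connections from the input. Conversely, on a bounded domain every such network with $L$ hidden units and convex nondecreasing activations equals $-v_n$ for some $n\le L+1$. Indeed, the activations can be modified outside the relevant intervals to be Lipschitz. The units can then be rescaled, starting from the output, so that each is $1$-Lipschitz in its predecessor. Our lower bounds thus apply to these networks, with $\Lambda=1$.

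## 3 Probabilistic weights and rigidity

In this section the pieces are affine functions on $\mathbb R^D$ and the gates are regular. Each $v_i$ is then concave and $C^1$. For $a\in\mathbb R^D$ put

$$P_i(a)=\prod_{s=i+1}^n g_s'\big(\phi_s(a)-v_{s-1}(a)\big)\in(0,1].$$

This is the mass that the probability distribution of [11, Section 3] gives to the indices $1,\dots,i$. Let $\alpha_i^a$ be the tangent plane of $v_i$ at $a$, and define the convex function

$$F_i^a=P_i(a)\,(\alpha_i^a-v_i).$$

Let $\lambda_i=g_i'\circ g_i^{-1}$. This function is positive and nondecreasing, and $P_{i-1}(a)=\lambda_i(y_i(a))P_i(a)$.

**Lemma 3.1.** For $i=2,\dots,n$ and all $a,x$,

$$F_i^a(x)-F_{i-1}^a(x)=P_i(a)\int_{y_i(a)}^{y_i(x)}\Big(1-\frac{\lambda_i(y_i(a))}{\lambda_i(t)}\Big)\,dt. \tag{3.1}$$

In particular, $0=F_1^a\le F_2^a\le\dots\le F_n^a$.

*Proof.* Write $g=g_i$ and $u=\phi_i-v_{i-1}$. Since $\phi_i$ is affine, the chain rule gives

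$$(\alpha_i^a-v_i)(x)=\int_{u(a)}^{u(x)}\big(g'(s)-g'(u(a))\big)\,ds+g'(u(a))\,(\alpha_{i-1}^a-v_{i-1})(x).$$

Multiply by $P_i(a)$ and substitute $t=g(s)$. The integral is nonnegative because $g$ is convex. ∎

The lemma says that curvature created by one gate cannot be cancelled by a later gate. Where the target is affine, the gates therefore have a small common budget. We use this to show that a large class of gates is almost idle.

Fix $p_0,\dots,p_k\in B$ with $|p_1-p_0|\ge1$, and let $f(x)=\max_j p_j\cdot x$. Fix finite, possibly empty, sets

$$X_j\subset\{x\in B: f(x)=p_j\cdot x\}\quad\text{with}\quad T=\sum_j|X_j|\ge1.$$

Finally, fix $r\in(0,\frac14]$ and set

$$\theta=\frac{r^3}{144\,T}. \tag{3.2}$$

**Definition 3.2.** A vector $q\in\mathbb R^D$ is *transversal* if there are an index $j$ and points $x^+,x^-\in X_j$ such that

$$\pm(p_j-q)\cdot x^\pm\ge4r(1+|q|).$$

**Proposition 3.3.** Suppose that $|v_n+f|\le\theta$ on $B$. Then there are a point $a\in B$, an index $i^*\ge2$, and a vector $q$ that is not transversal, such that

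$$|\alpha_n^a(x)+p_0\cdot x|\le r^2\max\{1,|x|\}\quad\text{for }x\in\mathbb R^D, \tag{3.3}$$

$$|F_i^a(x)-f(x)+p_0\cdot x|\le r\quad\text{for }x\in B,\ i^*\le i\le n, \tag{3.4}$$

$$P_{i^*}(a)\,y_{i^*}(x)=F_{i^*}^a(x)+(p_0-q)\cdot x+\text{const}\quad\text{for }x\in\mathbb R^D. \tag{3.5}$$

*Proof.* We first choose base points. Let $a_j$ minimize $-v_n(x)-p_j\cdot x+3\theta|x|^2/r^2$ over $B$. We have $-v_n(x)-p_j\cdot x\ge-\theta$ on $B$, and the value at $0$ is at most $\theta$. Hence

$$|a_j|<r,\qquad |v_n(a_j)+p_j\cdot a_j|\le\theta,\qquad |\nabla v_n(a_j)+p_j|\le6\theta/r.$$

It follows that $|\alpha_n^{a_j}(x)+p_j\cdot x|\le7\theta+6\theta|x|/r$. With $\beta=8\theta/r=r^2/(18T)$ we obtain (3.3) for $a=a_0$, as well as

$$|F_n^{a_j}(x)-f(x)+p_j\cdot x|\le\beta\quad\text{on }B. \tag{3.6}$$

By Lemma 3.1 and (3.6), the numbers $Z_i=\sum_j\sum_{x\in X_j}F_i^{a_j}(x)$ are nondecreasing in $i$ and lie in $[0,T\beta]$.

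Write $F_i=F_i^{a_0}$ and $E_i=F_i-f+p_0\cdot x$. The function $P_i(a_0)y_i-F_i$ is affine. Thus there are $q_i\in\mathbb R^D$ and $c_i\in\mathbb R$ with

$$P_i(a_0)\,y_i-c_i=F_i+(p_0-q_i)\cdot x=f-q_i\cdot x+E_i. \tag{3.7}$$

For $i\ge2$, let $y_i^-$ and $y_i^+$ be the minimum and maximum of $y_i$ on $rB$, and put

$$\lambda_i^\pm=\lambda_i(y_i^\pm),\qquad \omega_i=1-\lambda_i^-/\lambda_i^+,\qquad M_i=1+|q_i|.$$

We say that $(H_i)$ holds if, for every $s$ with $i<s\le n$,

$$Z_s-Z_{s-1}\ge\tfrac r2M_s\omega_s\qquad\text{and}\qquad F_s-F_{s-1}\le8rM_s\omega_s\ \text{ on }rB. \tag{3.8}$$

The statement $(H_n)$ is vacuous.

*Consequences of $(H_i)$.* Summing (3.8) gives

$$\sum_{s>i}M_s\omega_s\le 2T\beta/r=r/9,\qquad F_n-F_i\le8r^2/9\ \text{ on }rB.$$

For $x,\hat x\in rB$ we deduce

$$\frac{P_i(x)}{P_i(\hat x)}\ge\prod_{s>i}(1-\omega_s)\ge\frac12. \tag{3.9}$$

By (3.6), we have $E_i\le\beta$ on $B$ and $E_i\ge-\beta-8r^2/9$ on $rB$. The function $E_i$ is convex along rays from the origin, because $f$ is linear along them. For $x\in B$ this yields

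$$rE_i(x)\ge E_i(rx)-(1-r)E_i(0)\ge-2\beta-8r^2/9\ge-r^2.$$

Therefore

$$|E_i|\le r\quad\text{on }B. \tag{3.10}$$

*Induction step.* Assume that $i\ge2$, that $(H_i)$ holds, and that $q_i$ is transversal, with associated $j$ and $x^\pm$. We prove $(H_{i-1})$. Write $P=P_i(a_0)$ and $M=M_i$. By (3.7) and (3.10),

$$|Py_i-c_i|\le2rM\ \text{ on }rB,\qquad \pm\big(Py_i(x^\pm)-c_i\big)\ge3rM.$$

Consequently $y_i(x^+)\ge y_i^++rM/P$ and $y_i(x^-)\le y_i^--rM/P$.

Apply (3.1) with base point $a_j$ at $x^+$ and at $x^-$, and keep only the parts of the integrals outside $[y_i^-,y_i^+]$. Put $\lambda=\lambda_i(y_i(a_j))\in[\lambda_i^-,\lambda_i^+]$. Using (3.9), we find

$$Z_i-Z_{i-1}\ge\frac{rM}{2}\Big[\Big(1-\frac{\lambda}{\lambda_i^+}\Big)+\Big(\frac{\lambda}{\lambda_i^-}-1\Big)\Big]=\frac{rM}{2}\,\frac{\lambda}{\lambda_i^-}\,\omega_i\ge\frac r2M\omega_i.$$

In particular $\omega_i\le r/9<\frac12$. For $x\in rB$, formula (3.1) with base point $a_0$ now gives

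$$F_i(x)-F_{i-1}(x)\le P\,(y_i^+-y_i^-)\Big(\frac{\lambda_i^+}{\lambda_i^-}-1\Big)\le4rM\cdot2\omega_i.$$

This proves $(H_{i-1})$.

*Conclusion.* The statement $(H_1)$ is false. Otherwise (3.10) and $F_1=0$ would give $f-p_0\cdot x\le r$ on $B$, contrary to $|p_1-p_0|\ge1$. Hence some $q_i$ with $i\ge2$ is not transversal. Let $i^*$ be the largest such index and let $q=q_{i^*}$. Then $(H_i)$ holds for all $i\ge i^*$, so (3.10) and (3.7) give (3.4) and (3.5). ∎

**Remark 3.4.** The tolerance $\theta$ depends neither on $n$ nor on the gates nor on the slopes of the pieces. This is what permits exponential lower bounds at polynomial accuracy.

## 4 Approximation

Proposition 3.3 assigns an index to each singular point of the target. We prove the lower bounds by showing that one index cannot be assigned to many such points.

Let $\omega\subset\mathbb R^{d_0}$ be open, bounded and convex, and let $v_0\in C(\overline\omega)$.

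**Hypothesis 4.1.** There are an integer $k\ge2$, a point $\bar x\in\omega$, and functions $\varphi_0,\dots,\varphi_k$ of class $C^2$ near $\bar x$ with the following properties. Near $\bar x$ we have $v_0=\min_j\varphi_j$. The values $\varphi_j(\bar x)$ coincide, and the gradients $\nabla\varphi_j(\bar x)$ are affinely independent.

**Theorem 4.1.** Assume Hypothesis 4.1, and let $v(x)=\sum_{l=1}^m v_0(x_l)$ on $\Omega=\omega^m$. There is $c_0>0$, depending only on $v_0$, such that for all $m\ge1$, $\Lambda\ge1$ and $\delta>0$ with $\Lambda\delta\le c_0m^{-9}$,

$$N(v,\delta,\Lambda)\ge\frac{(k+1)^{m-1}}{m}.$$

If moreover $\varphi_j\in C^2(\overline\omega)$, $|\nabla^2\varphi_j|\le\Lambda$ and $v_0=\min_j\varphi_j$ on $\overline\omega$, then $N(v,\delta,\Lambda)\le(k+1)^m$.

*Proof.* For the upper bound, take the exact minimum of the functions $\sum_l\varphi_{\sigma_l}(x_l)$, where $\sigma\in\Sigma:=\{0,\dots,k\}^m$.

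For the lower bound we may assume $m\ge2$. Constants $K$ depend only on $v_0$. We set $r=c_1/m$, where $c_1$ will be small in terms of these constants.

*Step 1: reduction to affine pieces.* Let $p_0,\dots,p_k\in\mathbb R^k$ be unit vectors with $p_j\cdot p_{j'}=-1/k$ for $j\ne j'$, and let $\Delta(\xi)=\max_j p_j\cdot\xi$. The set where $\Delta(\xi)=p_j\cdot\xi$ is a cone containing the unit ball around $2p_j$. By affine independence, there are a linear map $A:\mathbb R^k\to\mathbb R^{d_0}$ and an affine function $\ell$ such that

$$|v_0(\bar x+A\xi)-\ell(\xi)+\Delta(\xi)|\le K|\xi|^2\quad\text{for small }\xi.$$

Consider a recursion of length $n$ with Hessian bound $\Lambda$, regular gates and error at most $2\delta$. Put $t=\sqrt{\delta/(\Lambda m)}$. Substitute $\bar x+tAx_l$ in the $l$-th block, subtract $\sum_l\ell(tx_l)$, and divide by $t$. Then replace the pieces by their first order Taylor polynomials at $0$. By Lemma 2.2 we obtain a recursion with affine pieces, denoted by the same letters, such that

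$$|v_n+f|\le\frac{2\delta}{t}+K\Lambda mt\le K\sqrt{m\Lambda\delta}\quad\text{on }\mathcal B, \tag{4.1}$$

where $f(x)=\sum_l\Delta(x_l)$ and $\mathcal B=\{x\in\mathbb R^{km}:|x|\le3\sqrt m\}$. The substitution is legitimate because $t\sqrt m\le\sqrt{c_0}$.

*Step 2: an index for each junction.* For $\sigma\in\Sigma$ let $p_\sigma=(p_{\sigma_1},\dots,p_{\sigma_m})$ and $S_\sigma(x)=f(x)-p_\sigma\cdot x$. Let $z_{\sigma,l}$ be the point $2p_\sigma$ with its $l$-th block replaced by $0$. Let $B_{\sigma,l}\subset\mathcal B$ be the unit ball around it. On this ball,

$$f(x)=\Delta(x_l)+\sum_{l'\ne l}p_{\sigma_{l'}}\cdot x_{l'}.$$

Add the last sum to all pieces. This changes none of the functions $y_i$, $P_i$ and $F_i^a$.

We apply Proposition 3.3 on $B_{\sigma,l}$ to the function $\Delta(x_l)$, with $p_{\sigma_l}$ in the role of $p_0$. Let $X_j$ consist of the vectors $-p_{j'}$, $j'\ne j$, placed in block $l$, together with the signed coordinate vectors of the other blocks. Then $T\le Km$, so $\theta\ge c_1^3/(Km^4)$. Once $c_1$ is fixed, the right side of (4.1) is at most $\theta$ if $c_0$ is small.

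The proposition yields a point $a(\sigma,l)$, an index $i(\sigma,l)$ and a nontransversal vector $q$. By (3.3), (4.1) and Lemma 3.1, and because $5\sqrt m\,r^2+\theta\le r$,

$$0\le F_i^{a(\sigma,l)}\le S_\sigma+r\quad\text{on }\mathcal B,\ \text{ for all }i. \tag{4.2}$$

By (3.4),

$$|F_i^{a(\sigma,l)}-S_\sigma|\le r\quad\text{on }B_{\sigma,l},\ \text{ for }i\ge i(\sigma,l). \tag{4.3}$$

Write $q=(q',q'')$, where $q'$ is the $l$-th block. Testing with the coordinate vectors gives $|q''|_\infty<4r(1+|q|)$. The numbers $q'\cdot p_j$ sum to zero, and the $p_j$ span $\mathbb R^k$. Hence there are distinct $j_+,j_-$ with $\pm q'\cdot p_{j_\pm}\ge|q'|/K$. Since $k\ge2$, there is a third index $j$, and both $-p_{j_+}$ and $-p_{j_-}$ belong to $X_j$. Testing with these two points gives $|q'|/K-1<4r(1+|q|)$.

Together these estimates give $|q|\le K+Kr\sqrt m\,(1+|q|)$. For small $c_1$ we conclude that $|q|\le K$, and therefore

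$$|q''|_\infty\le Kr. \tag{4.4}$$

*Step 3: an index serves few cells.* For each $\sigma$ choose a block $l^*$ that maximizes $i(\sigma,\cdot)$, and give $\sigma$ the label $(i(\sigma,l^*),l^*)$. We claim that two elements $\sigma,\tau\in\Sigma$ with the same label $(i,l^*)$ agree outside the block $l^*$. Since there are at most $nm$ labels, the claim gives $nm(k+1)\ge(k+1)^m$, which is the assertion.

Suppose that $\sigma_l\ne\tau_l$ for some $l\ne l^*$. Put $z=z_{\sigma,l^*}$ and $\hat z=z_{\tau,l^*}$. By symmetry we may assume $y_i(\hat z)\le y_i(z)$. Let

$$W^*=F_i^{a(\sigma,l^*)},\qquad W=F_i^{a(\sigma,l)}.$$

By the choice of $l^*$, estimate (4.3) applies to both functions.

The vector $\hat z-z$ vanishes in block $l^*$ and satisfies $|\hat z-z|_1\le Km$. Thus (3.5), (4.4) and (4.2) give

$$W^*(\hat z)\le W^*(z)+Kmr\le Kc_1. \tag{4.5}$$

To contradict this we use an elementary fact. If a convex function has modulus at most $\eta$ on a ball of radius $\frac14$ contained in $\mathcal B$, then it is at least $-K\sqrt m\,\eta$ on $\mathcal B$. This follows from convexity along rays from the center of that ball.

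Consider the ball of radius $\frac14$ whose center is $z_{\sigma,l}$ shifted by $\frac12p_{\tau_l}$ in block $l$. It lies in $B_{\sigma,l}$, and on it $S_\sigma(x)=(p_{\tau_l}-p_{\sigma_l})\cdot x_l$. Apply the fact to $W$ minus this linear function. For small $c_1$ we get

$$W(\hat z)\ge2(1+1/k)-K\sqrt m\,r\ge1. \tag{4.6}$$

Now let $\mu=P_i(a(\sigma,l^*))/P_i(a(\sigma,l))$. By the definition of $F_i^a$, the function $W^*-\mu W$ is affine. On the unit ball around $2p_\sigma$ we have $S_\sigma=0$, so $0\le W,W^*\le r$ there by (4.2). Applying the fact to $\pm(W^*-\mu W)$ gives

$$|W^*-\mu W|\le K\sqrt m\,r\,(1+\mu)\le Kc_1(1+\mu)\quad\text{on }\mathcal B. \tag{4.7}$$

Evaluate (4.7) at the point $z$ shifted by $p_j$ in block $l^*$, where $j\ne\sigma_{l^*}$. There $S_\sigma=1+1/k$. So $W^*\ge1+1/k-r$ by (4.3), and $W\le1+1/k+r$ by (4.2). For small $c_1$ this forces $\mu\ge\frac12$. Finally, (4.6) and (4.7) give

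$$W^*(\hat z)\ge\mu-Kc_1(1+\mu)\ge\tfrac14,$$

which contradicts (4.5) for small $c_1$. ∎

Triple junctions are not the only obstruction. In the next theorem only two branches meet away from the origin, but they meet along a saddle-shaped hypersurface.

We need the following observation. For $\nu\ge2$ and $0<\gamma\le1$, the unit sphere $\mathbb S^{\nu-1}$ contains a set $\mathcal N$ with

$$|\xi-\hat\xi|>\gamma\ \text{ for distinct }\xi,\hat\xi\in\mathcal N,\qquad|\mathcal N|\ge\gamma^{1-\nu}. \tag{4.8}$$

Indeed, take a maximal separated set. The caps of radius $\gamma$ around its points cover the sphere. Each cap is part of the boundary of a convex body contained in a ball of radius $\gamma$, so its area is at most $\gamma^{\nu-1}$ times that of the sphere.

**Theorem 4.2.** Let $\nu\ge2$, $d=2\nu$ and $\Omega=\{(x',x'')\in\mathbb R^\nu\times\mathbb R^\nu:|x'|<1,\ |x''|<1\}$. Let

$$v(x)=\operatorname{dist}(x,\partial\Omega)=1-\max\{|x'|,|x''|\}.$$

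There is an absolute constant $c>0$ such that, for all $\Lambda\ge1$ and $\delta\in(0,1]$,

$$\frac12\Big(\frac{c}{d^5\Lambda\delta}\Big)^{\frac{\nu-1}{2}}\le N(v,\delta,\Lambda)\le K(d)\,\delta^{-\frac{\nu-1}{2}}.$$

*Proof.* For the upper bound, take the exact minimum of the functions $1-\xi\cdot x'$ and $1-\xi\cdot x''$, with $\xi$ in a $\sqrt{2\delta}$-net of $\mathbb S^{\nu-1}$.

For the lower bound, consider a recursion of length $n$ with Hessian bound $\Lambda$, regular gates and error at most $2\delta$. Let $r=1/(36\sqrt d)$ and $T=2(d-1)$, and let $\theta$ be given by (3.2). Put

$$R=\frac1{16\Lambda},\qquad\rho=\sqrt{R\delta},\qquad h=\frac{4\delta}{\theta},\qquad\gamma=\frac{4h}{\rho}=\frac{64\sqrt{\Lambda\delta}}{\theta}.$$

Since $\theta$ is at least an absolute constant times $d^{-5/2}$, it suffices to prove $2n\ge\gamma^{1-\nu}$. We may assume $\gamma\le1$. Then $h\le\rho/4$ and $\rho=R\theta h/(4\rho)\le R/16$.

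*Step 1: rescaling at a singular point.* Fix $\xi,\zeta\in\mathbb S^{\nu-1}$. We use coordinates $(t,s)$, where $s=(s_0,s',s'')\in\mathbb R\times\xi^\perp\times\zeta^\perp$, and the affine map

$$\Theta(t,s)=\big((R+hs_0+ht)\,\xi+\rho s',\ (R+hs_0-ht)\,\zeta+\rho s''\big).$$

It sends $B$ into $\Omega$, and its linear part has norm $\rho$. Since $R+hs_0\pm ht\ge R/2$ on $B$,

$$\Big|\frac{v\circ\Theta-1+R+hs_0}{h}+|t|\Big|\le\frac{\rho^2}{Rh}=\frac\theta4.$$

Transform the recursion in the same way. The approximation error becomes $2\delta/h=\theta/2$. Linearizing the pieces at $0$ changes them by at most $\Lambda\rho^2/(2h)=\theta/128$.

We may therefore apply Proposition 3.3 to the linearized recursion and $f=|t|$. We let $X_0$ consist of the signed coordinate vectors in the variables $s$, and we take $X_1=\emptyset$. The resulting vector $q=(q_t,q_s)$ is not transversal, so $|q_s|\le4r\sqrt d\,(1+|q|)=(1+|q|)/9$. Hence

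$$|q_s|\le M/8,\qquad\text{where }M=1+|q_t|.$$

We return to the original pieces by Lemma 2.2(b). By (3.4) and (3.5), there are an index $i$ and a number $P\in(0,1]$ such that $Y=P\,y_i\circ\Theta/h$ satisfies

$$\big|Y-|t|+q_tt+q_s\cdot s-\text{const}\big|\le2r\quad\text{on }B. \tag{4.9}$$

Moreover $Y$ is $C^1$, and $Y+\frac{\theta}{64}|(t,s)|^2$ is convex by Lemma 2.2(c).

Choose $\sigma\in\{1,-1\}$ with $\sigma q_t\le0$. On the ball of radius $\frac12$ around $(\sigma/2,0)$, estimate (4.9) compares $Y$ with an affine function of gradient $(\sigma M,-q_s)$. By semiconvexity, $\nabla Y(\sigma/2,0)$ differs from this vector by at most $8r+\theta/128\le\frac18$. Thus

$$\sigma\,\partial_tY\ge\tfrac78M,\qquad|\nabla_sY|\le\tfrac14M\qquad\text{at }(\sigma/2,0). \tag{4.10}$$

We give the pair $(\xi,\zeta)$ the label $(i,\sigma)$.

*Step 2: a label determines one of the two directions.* Suppose that $(\xi,\zeta)$ has label $(i,1)$. Put $R'=R-h/2$ and

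$$z(\zeta)=\big((R+h/2)\xi,\ R'\zeta\big)=\Theta(\tfrac12,0).$$

Let $G$ be $P$ times the gradient of $y_i$ with respect to $x''$ at $z(\zeta)$, and let $G^\perp$ be its projection onto $\zeta^\perp$. By (4.10),

$$G\cdot\zeta=\tfrac12(\partial_{s_0}Y-\partial_tY)\le-\frac M4,\qquad|G^\perp|=\frac h\rho|\nabla_{s''}Y|\le\frac{M\gamma}{16}.$$

Let $\hat\zeta\in\mathbb S^{\nu-1}$ satisfy $e:=|\hat\zeta-\zeta|>\gamma$. We have $\zeta\cdot(\hat\zeta-\zeta)=-e^2/2$ and $\Lambda R'\le M/16$. Lemma 2.2(c) therefore gives

$$P\big(y_i(z(\hat\zeta))-y_i(z(\zeta))\big)\ge R'\Big(\frac{Me^2}{8}-\frac{M\gamma e}{16}\Big)-\Lambda R'^2e^2\ge\frac{R'Me\,(e-\gamma)}{16}>0.$$

If $(\xi,\hat\zeta)$ also had label $(i,1)$, the same argument would give $y_i(z(\zeta))>y_i(z(\hat\zeta))$, which is impossible. For the label $(i,-1)$ the roles of $\xi$ and $\zeta$ are exchanged.

Take $\mathcal N$ as in (4.8). Each of the at most $2n$ labels is carried by at most $|\mathcal N|$ pairs in $\mathcal N\times\mathcal N$. Hence $2n\ge|\mathcal N|\ge\gamma^{1-\nu}$. ∎

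## 5 Examples

### 5.1 Functions with a junction

Let $\omega$ be a triangle and $v_0=\operatorname{dist}(\cdot,\partial\omega)$. Then $\sum_l v_0(x_l)$ is the least total exit time of $m$ independent agents moving with unit speed. Hypothesis 4.1 holds at the incenter with $k=2$. For $\Lambda\ge1$ and $\Lambda\delta\le c_0m^{-9}$ we obtain

$$\frac{3^{m-1}}{m}\le N(v,\delta,\Lambda)\le3^m.$$

The lower bound also holds for $m$ copies of the test function of [11, Section 5] in dimension three. That function is the minimum of the six functions $\exp(-\frac12|x\pm e_j|^2)$ on $(-1,1)^3$. At $\bar x=(\frac12,\frac12,\frac12)$ exactly the three functions with the plus sign are active. Their gradients are a common nonzero multiple of the affinely independent vectors $\bar x+e_j$.

### 5.2 A regularization that adds ridge functions

We now show that the restriction $k\ge2$ in Theorem 4.1 and the second ball in Theorem 4.2 are essential. Let $g_{\varepsilon,M}$ be the Moreau regularization used in [11]. It equals $0$ for $s\le0$, $s^2/(2\varepsilon)$ for $0\le s\le\varepsilon$, and $s-\varepsilon/2$ for $s\ge\varepsilon$. For $0<\varepsilon\le\frac12$ define

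$$g_\varepsilon(s)=(1-\varepsilon^2)\,g_{\varepsilon,M}(s)+\varepsilon^2g_{\varepsilon,M}(s-b),\qquad b=\frac1{2\varepsilon}. \tag{5.1}$$

This is a nonnegative gate of class $C^{1,1}$ with $0\le s_+-g_\varepsilon(s)\le\varepsilon$. Its derivative vanishes for $s\le0$ and is at least $1-\varepsilon^2$ for $s\ge\varepsilon$. It therefore satisfies all of the hypotheses (2.12), (3.7) and (3.8) of [11].

The next proposition uses the second, very weak kink of $g_\varepsilon$ to accumulate a sum. The idea of storing a running sum in a single unit is familiar from narrow networks [9, 13].

**Proposition 5.1.** Let $A\ge1$, let $L\ge16A^2$ be an integer, and let $\ell_1,\dots,\ell_L$ be affine functions with $|\ell_i|\le A$ on $\overline\Omega$. Suppose that $u=\frac1L\sum_i(\ell_i)_+$ is at most $U$ on $\overline\Omega$. Then there is a recursion of length $L+1$, with affine pieces and all gates equal to (5.1) for $\varepsilon=4A/L$, such that

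$$\|v_{L+1}+u\|_{C(\overline\Omega)}\le\frac{16A^2(U+1)}{L}.$$

*Proof.* We have $\varepsilon\le\frac14$ and $L\varepsilon^2\le1$. For $s\ge\varepsilon$, formula (5.1) gives

$$s-g_\varepsilon(s)=\varepsilon-\varepsilon^2(b-s)_+-e(s),\qquad0\le e(s)\le\varepsilon^3/2. \tag{5.2}$$

Choose

$$\phi_1=-L\varepsilon,\qquad\phi_{i+1}=(i-1-L)\varepsilon+b-\frac{\ell_i}{L\varepsilon^2},\quad i=1,\dots,L,$$

and write $v_{i+1}=(i-L)\varepsilon-w_i$, so that $w_0=0$. If $w_{i-1}\ge0$, then

$$s:=\phi_{i+1}-v_i=b-\frac{\ell_i}{L\varepsilon^2}+w_{i-1}\ge\frac1{4\varepsilon}\ge\varepsilon.$$

Since $v_{i+1}=v_i+s-g_\varepsilon(s)$, identity (5.2) yields

$$w_i=w_{i-1}+\Big(\frac{\ell_i}{L}-\varepsilon^2w_{i-1}\Big)_++e(s).$$

By induction, the $w_i$ are nonnegative and nondecreasing in $i$. Summing gives

$$u-L\varepsilon^2w_L\le w_L\le u+L\varepsilon^3/2\le U+1.$$

The claim follows because $v_{L+1}=-w_L$ and $L\varepsilon^2=16A^2/L$. ∎

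### 5.3 One-dimensional subsystems and the ball

**Theorem 5.2.** Let $0<\delta\le\frac12$. In each of the following cases there is a recursion with uniform error at most $\delta$ whose gates all equal (5.1), for a suitable $\varepsilon$.

(a) Let $v_0$ be Lipschitz and $C$-semiconcave on a bounded interval $\omega$, and let $v(x)=\sum_{l=1}^mv_0(x_l)$ on $\omega^m$. Then $K(v_0,C)\,m^3/\delta$ pieces with Hessian $CI$ suffice.

(b) Let $v(x)=1-|x|$ on the unit ball of $\mathbb R^d$. Then $Kd/\delta^2$ affine pieces suffice, with an absolute constant $K$.

*Proof.* (a) The convex Lipschitz function $\frac C2x^2-v_0(x)$ is an affine function plus $\int(x-t)_+\,d\mu(t)$, where $\mu$ is a finite nonnegative measure on $\overline\omega$. Split $\mu$ into $L_0$ consecutive parts of equal mass and replace each part by an atom within its range. This changes the function by at most $K/L_0$.

Now sum over the $m$ coordinates. Up to an affine function and an error $Km/L_0$, the function $\frac C2|x|^2-v$ has the form $u$ of Proposition 5.1, with $L=mL_0$ and $A,U\le Km$. For $L\ge Km^3/\delta$ the total error is at most $\delta$. The affine and quadratic terms are restored by Lemma 2.2(a).

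(b) We use the classical approximation of the ball by a random zonotope; compare [7, 2]. Let $\xi_1,\dots,\xi_L$ be independent and uniformly distributed on the unit sphere. Then $\mathbb E(\xi_1\cdot x)_+=|x|/A$ for a constant $A$ with $2\le A\le\sqrt{2\pi d}$. Let $s_1,\dots,s_L$ be independent random signs. The symmetrization and contraction inequalities [12, Lemma 6.3 and Theorem 4.12] give

$$\mathbb E\sup_{|x|\le1}\Big|\frac1L\sum_i(\xi_i\cdot x)_+-\frac{|x|}{A}\Big|\le4\,\mathbb E\Big|\frac1L\sum_is_i\xi_i\Big|\le\frac4{\sqrt L}.$$

Take $L=\lceil64A^2/\delta^2\rceil$. For some choice of the $\xi_i$, the functions $\ell_i(x)=A\,\xi_i\cdot x$ satisfy $|u(x)-|x||\le\delta/2$ on the ball. Proposition 5.1 with $U=\frac32$ adds an error of at most $40A^2/L\le\delta/2$. It remains to add $1$ to all pieces. ∎

**Remark 5.3.** The exact minimum is exponentially worse in both cases, by a standard packing argument. Suppose that $\min_i\phi_i$ approximates $v$ within $\delta$, with $|\nabla^2\phi_i|\le\Lambda$ and $\Lambda\ge1$. If one piece is active at both $x$ and $\hat x$, then

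$$v\Big(\frac{x+\hat x}{2}\Big)-\frac{v(x)+v(\hat x)}{2}\le2\delta+\frac\Lambda8|x-\hat x|^2.$$

For $v=-\sum_l|x_l|$ on $(-1,1)^m$ and $\Lambda\delta<\frac14$, this fails for any two distinct points of $\{\pm1/\Lambda\}^m$. So $2^m$ pieces are needed.

For $v=1-|x|$ and $d\ge2$, it fails for $x=\xi/(2\Lambda)$ and $\hat x=\hat\xi/(2\Lambda)$ whenever the unit vectors $\xi,\hat\xi$ satisfy $|\xi-\hat\xi|>8\sqrt{\Lambda\delta}$. By (4.8), at least $(64\Lambda\delta)^{-(d-1)/2}$ pieces are needed.

## 6 Conclusions

The smoothing in the parametrization of [11] can reduce the number of pieces from exponential to polynomial, as it does for decoupled one-dimensional problems and for the ball. For decoupled problems with a triple junction, and for a product of two balls, no choice of smoothing and no ordering of the pieces avoids exponential growth at polynomially small accuracy. Since the Hessian bound is the only constraint on the pieces, the same holds for every parametrization of them that respects this bound.

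The obstruction is that the recursion admits only one new piece at each step. The function of Theorem 4.2 is the minimum of two functions of the kind treated in Theorem 5.2(b), so the minimum of two recursions approximates it with $O(d/\delta^2)$ pieces. The exit-time function of Section 5.1 is a sum of $m$ recursions of length three. Sums and minima preserve semiconcavity, so allowing them between recursions is a natural extension of the architecture.

The lower bounds concern the uniform norm, and the powers $m^9$ and $d^5$ have not been optimized. The constructions of Section 5 use the gate (5.1) and pieces with polynomially large slopes. They preserve the semiconcavity constant, but we do not claim that they preserve the Lipschitz constant. We also do not know whether the Moreau gate alone achieves polynomial length in Theorem 5.2.
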